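\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\mE}{{\bm{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\err}{\mathrm{err}}
\newcommand{\cls}{\mathrm{\langle cls\rangle}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Attention with Trained Embeddings Selects Exactly the Important Tokens
Outside a Sharp Window of Step Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

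\begin{document}
\maketitle

\begin{abstract}
Trained embeddings determine which tokens an attention layer learns to pick out. Wu, Shevchenko, Oymak and Mondelli studied this effect in a one-layer classifier, trained by one gradient step of size $\eta_0$ on all embeddings and then by gradient flow on the $\cls$ embedding $p$. For $n$ sequences of length $T$ with one important token each, they showed that the limiting direction of $p$, if it exists, maximizes the margin for some selection containing the important tokens. They require $\eta_0\ge4n^2T^2$ and dimension at least $(nT)^{32}$. We prove that the limit exists, that it selects no other token, and that $p_t=\hat p\log t+O(\log\log t)$ for the corresponding max-margin vector $\hat p$. This holds for every $\eta_0\le T$ and every $\eta_0\ge2nT^2\log(5n)$, and dimension $\tilde O(n^2T^4)$ suffices for a suitable step in either range. The gap between the two ranges cannot be closed: for every step between a constant multiple of $T$ and $(2-o(1))nT^2\log n$, there is a dataset of the same kind on which attention discards the most important token.
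\end{abstract}

\section{Introduction}

In an attention layer \cite{vaswani}, the embedding of a token has two jobs. It sets the weight that the token receives, and it sets the value that the token contributes to the output. Training the embeddings for the second job therefore changes the geometry in which the first is learned. Wu, Shevchenko, Oymak and Mondelli \cite{wu} studied this interaction in the classifier
\begin{equation}\label{eq:f}
f(X;p,\mE)=\frac{\sum_{i=1}^T\exp(p^\top E_{x_i})\,E_{x_i}^\top v}{\sum_{i=1}^T\exp(p^\top E_{x_i})},\qquad X=[x_1,\dots,x_T].
\end{equation}
Here $E_s\in\R^d$ embeds the token $s$, $p$ embeds the $\cls$ token, and $v$ is a fixed output vector. All embeddings take one gradient step of size $\eta_0$, after which $p$ follows gradient flow.

Their main result \cite[Theorem 4.3]{wu} concerns $n$ sequences, each containing one important token. It states that $\|p_t\|\to\infty$, and that the limit of $p_t/\|p_t\|$, \emph{if it exists}, selects the important tokens and maximizes the margin for its own selection. That selection may include irrelevant tokens. The result requires $\eta_0\ge4n^2T^2$ and $d\ge(88\eta_0^2)^8$. Two questions remain:

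\begin{quote}
\centering
\emph{Does the flow converge in direction, and does it select only the important tokens?}

\emph{For which step sizes and dimensions is token selection guaranteed?}
\end{quote}

We answer the first question, determine the admissible step sizes, and give upper and lower bounds on the dimension. Our contributions are as follows.

\begin{itemize}
\item If $\eta_0\le T$ or $\eta_0\ge2nT^2\log(5n)$, then $p_t=\hat p\log t+O(\log\log t)$, where $\hat p$ is the max-margin vector that selects exactly the important tokens (Theorem \ref{thm:main}). No convergence hypothesis is needed. The theorem covers the whole parameter range of \cite{wu} and lowers the sufficient dimension from $(nT)^{32}$ to $\tilde O(n^2T^4)$.

\item Selection can fail for every $\eta_0$ between $CT$ and $(2-o(1))nT^2\log n$, however large $d$ is (Theorem \ref{thm:window}). Thus our first threshold is optimal up to an absolute constant $C$, and the second is optimal including its leading constant. For steps $\eta_0\le T$, a quadratic dependence of $d$ on $n$ is also necessary (Proposition \ref{prop:dim}).

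\item The data assumption can be weakened. For sufficiently small steps, the other tokens may be correlated with the label, provided that the important token is the most correlated one in its sequence (Theorem \ref{thm:main}(iii)). For large steps, irrelevant tokens are discarded even if a sequence has many important ones (Proposition \ref{prop:many}).
\end{itemize}

\section{Related work}

\paragraph{Implicit bias and token selection.}
Gradient descent on separable logistic regression converges in direction to the max-margin separator \cite{soudry}. Our Lemma \ref{lem:exp} adapts the residual argument of that paper. Tarzanagh et al.\ \cite{ataee,svm} related the training of attention to a max-margin problem over tokens. For \eqref{eq:f}, \cite{ataee} proves local convergence to locally optimal max-margin directions, and global convergence when $n=1$ and the non-optimal tokens have equal scores. Vasudeva et al.\ \cite{vasudeva} prove global convergence of normalized gradient descent by keeping the weight of the optimal token bounded below, a strategy that we also follow. They assume equal non-optimal scores and near-orthogonality of non-optimal tokens across sequences. Neither condition holds here, since the scores are random and the same token occurs in sequences of both labels. Suboptimal limits were already exhibited for general inputs in \cite{ataee,svm}. Theorem \ref{thm:window} shows that training the embeddings can create such a limit, and that the flow reaches it from the standard initialization.

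\paragraph{Training of embeddings.}
The closest work is \cite{wu}. We take from it the model, the training procedure, the leading term of the first step, and the idea of using monotonicity of the loss for large steps. An earlier study of attention with one topic word per sentence is \cite{lu}. Recent papers relate early-stage weights and embeddings to token statistics \cite{im,yao}, and show that jointly trained values polarize the softmax \cite{varre}. The rank-one spike created by one gradient step is familiar from two-layer networks \cite{ba}. The zero-sum property of the logit gradient, which we use repeatedly, also underlies the analysis of softmax policy gradient \cite{agarwal}.

\section{Problem setup}

\paragraph{Data model.}
The dataset is a list $(X_k,y_k)_{k=1}^n$, with repetitions allowed. Each label $y_k$ is $\pm1$, and each sequence $X_k$ has $T\ge2$ tokens. We write $\cS$ for the set of tokens that occur, $N=|\cS|$, and $n_{ks}$ for the number of occurrences of $s$ in $X_k$.

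\paragraph{Architecture and optimization.}
The model is \eqref{eq:f}, with $v$ a fixed unit vector and $\mE\in\R^{N\times d}$ the matrix with rows $E_s^\top$. The loss is
\[
\cL(\mE,p)=\frac1n\sum_{k=1}^n\ell\big(y_kf(X_k;p,\mE)\big),\qquad\ell(z)=\log(1+e^{-z}).
\]
The initial vectors $E^0_s$ and $p^0$ are independent $\mathcal N(0,I/d)$. Training has two stages:
\begin{gather}
(\mE^1,p^1)=(\mE^0,p^0)-\eta_0\nabla\cL(\mE^0,p^0),\qquad\eta_0>0,\label{eq:step}\\
\dot p_t=-\nabla_p\cL(\mE^1,p_t),\qquad p_{t=0}=p^1.\label{eq:flow}
\end{gather}
From now on, $\mE$ and $E_s$ stand for $\mE^1$ and $E^1_s$. Unmarked norms are Euclidean, and logarithms are natural.

\paragraph{Empirical statistics of the tokens.}
The signed and unsigned frequencies of a token are
\[
\alpha_s=\frac1{nT}\sum_ky_kn_{ks},\qquad\nu_s=\frac1{nT}\sum_kn_{ks}.
\]
A token is \emph{irrelevant} if $\alpha_s=0$. It is \emph{completely positive} (\emph{negative}) if all sequences containing it have label $+1$ ($-1$). We consider two assumptions on the data. The first is that of \cite{wu}, and the second is weaker.

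\begin{assumption}\label{asm:one}
Each $X_k$ has exactly one position holding a completely positive or completely negative token, denoted by $c_k$. Its other tokens are irrelevant.
\end{assumption}

\begin{assumption}\label{asm:dom}
There is a set $\cS_c\subset\cS$ such that each $X_k$ has exactly one position holding a token of $\cS_c$, denoted by $c_k$. Every other token $j$ of $X_k$ satisfies $y_k\alpha_j<y_k\alpha_{c_k}$.
\end{assumption}

In both cases the tokens of $\cS_c=\{c_1,\dots,c_n\}$ are called \emph{important}, and we set
\[
m=|\cS_c|,\qquad\alpha_*=\min_k\ \min_{j\in X_k,\,j\ne c_k}y_k(\alpha_{c_k}-\alpha_j)\ \ge\ \frac1{nT}.
\]
Under Assumption \ref{asm:one}, we have $\alpha_*=\min_{c\in\cS_c}|\alpha_c|$.

\section{Main theoretical results}\label{sec:main}

Section \ref{sec:step} describes the embeddings after the first step. Section \ref{sec:select} gives the convergence theorem, and Section \ref{sec:sharp} examines the sharpness of its conditions.

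\subsection{One step of gradient descent adds a rank-one spike to the Gram matrix}\label{sec:step}

For $\delta\in(0,1)$, define
\[
\bar\beta=\frac{\eta_0}2\alpha\in\R^N,\qquad\eps=\sqrt{\frac{40\log(N/\delta)}d},\qquad\eps_1=12(1+\eta_0)\eps .
\]

\begin{lemma}\label{lem:step}
Consider any dataset with $N\ge2$, and suppose that $(1+\eta_0)\eps\le1/100$. With probability at least $1-\delta$,
\begin{equation}\label{eq:err}
E_s=E^0_s+\bar\beta_sv+\err_s,\qquad\|\err_s\|\le5\eta_0\eps\,\nu_s\qquad\text{for all }s\in\cS,
\end{equation}
and the following statements hold.
\begin{enumerate}
\item For all $s$, $|v^\top E_s-\bar\beta_s|\le\eps_1$ and $|(p^1)^\top E_s|\le\eps_1$.
\item If $\|\bar\beta\|_\infty\le1/2$, all entries of $\mE\mE^\top-I-\bar\beta\bar\beta^\top$ have modulus at most $\eps_1$.
\item For each $\cC\subset\cS$ with $|\cC|\eps\le1/8$, there is $p_\cC$ with $\|p_\cC\|^2\le4|\cC|/3$ such that $p_\cC^\top E_s=1$ for $s\in\cC$ and $|p_\cC^\top E_s|\le1/3$ for $s\notin\cC$.
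\end{enumerate}
\end{lemma}

The leading term in \eqref{eq:err} was found in \cite[Lemma 4.1]{wu}, with an error of order $\eta_0d^{-1/4}$. The proof of the sharper version is in Appendix \ref{apx:step}. The spike $\bar\beta\bar\beta^\top$ couples the two classes: raising the logits of positive tokens lowers those of negative tokens. This coupling is the reason why the step size matters below.

\subsection{Gradient flow on $p$ selects exactly the important tokens}\label{sec:select}

\paragraph{Max-margin token selection.}
A vector $p$ \emph{selects} in $X$ the tokens $s\in X$ that maximize $p^\top E_s$. The max-margin vector for the selection of the important tokens alone is
\begin{equation}\label{eq:svm}
\hat p=\argmin_p\|p\|\quad\text{s.t.}\quad p^\top(E_{c_k}-E_j)\ge1\quad\text{for all $k$ and all }j\in X_k,\ j\ne c_k.
\end{equation}

\paragraph{Implicit bias of gradient flow.}
In the next statement, the constants in $O(\cdot)$ may depend on everything except $t$.

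\begin{theorem}\label{thm:main}
Let $\delta\in(0,1)$, and suppose that one of the following holds.
\begin{enumerate}[label=(\roman*)]
\item Assumption \ref{asm:one} holds and $\eta_0\le T$. Set $\Lambda=(nT)^{(\eta_0/T)^2}$ and
\[
D=\alpha_*^{-1}\big((1+\eta_0^{-1})T\Lambda+\log(nT)\big).
\]
\item Assumption \ref{asm:one} holds and $\eta_0\ge2T\log(5n)/\alpha_*$. Set $D=\eta_0\log(5n)$.
\item Assumption \ref{asm:dom} holds and $\eta_0\le\min\{1,(8\|\alpha\|_\infty\sqrt{Nm})^{-1}\}$. Set $D=Nm+(\eta_0\alpha_*)^{-1}$.
\end{enumerate}
If $d\ge10^9D^2\log(N/\delta)$, then with probability at least $1-\delta$ the problem \eqref{eq:svm} is feasible and, as $t\to\infty$:
\begin{enumerate}
\item $p_t=\hat p\log t+O(\log\log t)$. In particular, $p_t/\|p_t\|\to\hat p/\|\hat p\|$, and this direction selects only $c_k$ in each $X_k$.
\item The softmax weight $q_k(t)$ of $c_k$ in $X_k$ is $1-O(1/t)$. In case (i), for all $t>0$,
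\[
1-q_k(t)\le\frac{192\,nmT^2\Lambda^2}{\eta_0\alpha_*\,t}.
\]
\end{enumerate}
In case (iii), the conclusions hold for every starting point of the flow.
\end{theorem}

The full proof is in Appendix \ref{apx:main}. We have not optimized the numerical constants.

\begin{proof}[Proof sketch]
Once each important token has enough weight, $\dot p_t$ is a nonnegative combination of the differences $E_{c_k}-E_j$. The flow then behaves like linear classification with the exponential loss, which gives both conclusions (Lemmas \ref{lem:exp} and \ref{lem:floor}). This regime persists once the loss is below the level at which a single sequence could be given up. In case (ii), the loss starts below that level.

In cases (i) and (iii), the loss may start far above it, and the weight of a rare important token may decrease for a long time. We write $p_t=p^1+\sum_sw_sE_s$ and track $M=\max_{c\in\cS_c}w_c$. The logit of an important token lags behind its competitors by at most $M/8+O(1)$. Saturation of the softmax then limits $M$ to logarithmic growth. On the other hand, as long as the loss stays above the critical level, $M$ grows at least at a rate of order $e^{-M/8}$. The two bounds become incompatible after a finite time (Lemma \ref{lem:escape}).
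\end{proof}

\paragraph{Comparison with the earlier theorem.}
The hypotheses of \cite[Theorem 4.3]{wu} are Assumption \ref{asm:one} and
\[
\eta_0\ge4n^2T^2,\qquad d\ge\max\big\{256,\ (2\log(N^2/\delta))^2,\ (88\eta_0^2+111\eta_0+2)^8,\ N+3\big\}.
\]
They imply those of case (ii). Indeed, $2T\log(5n)/\alpha_*\le2nT^2\log(5n)\le4n^2T^2$. Also $D\le\eta_0^2$, and the geometric mean of the two middle terms gives $d\ge2\cdot88^4\eta_0^8\log(N/\delta)\ge10^9D^2\log(N/\delta)$. Hence the assumption in \cite{wu} that the limit exists can be removed. So can the margin-gap condition of \cite[Lemma 4.5]{wu}, which was used there to exclude irrelevant tokens.

At $\eta_0=2nT^2\log(5n)$, case (ii) needs only $d=\tilde O(n^2T^4)$, where $\tilde O$ hides logarithms of $nT/\delta$. At $\eta_0=\min\{1,T/\sqrt{\log(nT)}\}$ we have $\Lambda\le e$, and case (i) needs
\[
d\gtrsim\alpha_*^{-2}\big(T+\log(nT)\big)^2\log(N/\delta).
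\]
This is again $\tilde O(n^2T^4)$ in the worst case, and attention concentrates in polynomial time. For fixed $T$ and $\alpha_*$, the bound is polylogarithmic in $n$ and $N$. The dimension can then be much smaller than the vocabulary.

\paragraph{Several important tokens per sequence.}
For large steps, irrelevant tokens are discarded even when the important token of a sequence is not unique. The proof is in Appendix \ref{apx:many}.

\begin{proposition}\label{prop:many}
Let $\cS_c$ be the set of completely positive or negative tokens. Suppose that every sequence contains at least one of them and that all other tokens are irrelevant. Let $\alpha_*=\min_{c\in\cS_c}|\alpha_c|$, and let $\eta_0$ and $d$ be as in Theorem \ref{thm:main}(ii). With probability at least $1-\delta$, the softmax weight of every irrelevant token tends to $0$ in every sequence.
\end{proposition}

\subsection{Intermediate step sizes and small dimensions make selection fail}\label{sec:sharp}

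Under Assumption \ref{asm:one}, Theorem \ref{thm:main} covers all steps outside the interval $(T,\,2nT^2\log(5n))$. Essentially none of that interval can be added.

\begin{theorem}\label{thm:window}
There is an absolute constant $C$ with the following property. Let $T\ge2$ and $\zeta\in(0,1)$, and let $n$ be a power of two that is large enough in terms of $T$ and $\zeta$. For every step size with
\[
CT\le\eta_0\le2\zeta\,nT^2\log n,
\]
there is a dataset of $n$ sequences of length $T$ that satisfies Assumption \ref{asm:one} and on which the following holds with probability tending to $1$ as $d\to\infty$. The direction $p_t/\|p_t\|$ converges, and its limit does not select the token with the largest $|\alpha_s|$ in any sequence. The softmax weight of that token is $O(t^{-2})$.
\end{theorem}

\begin{proof}[Proof sketch]
Most sequences share one irrelevant token. In these sequences the positive and negative important tokens have different frequencies, and this asymmetry quickly makes $v^\top p$ positive. The most frequent important token $c_\star$ is negative and has a large component along $-v$. Its logit therefore drops before its own gradient can act. The irrelevant tokens next to $c_\star$ also occur in a few positive sequences. Since $c_\star$ no longer resists, the flow fits those sequences by increasing $v^\top p$ further, which suppresses $c_\star$ permanently. Appendix \ref{apx:window} proves this through an invariant region for a four-dimensional limiting system, and then transfers the result to finite $d$ for all times.
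\end{proof}

A different obstruction arises in small dimension, where the random initialization hides the signal of a rare token. The proof is in Appendix \ref{apx:dim}.

\begin{proposition}\label{prop:dim}
There is an absolute constant $C$ with the following property. For every even $n\ge4$ and every $T\ge2$, there is a dataset with $N=5$ that satisfies Assumption \ref{asm:one} and on which conclusion 1 of Theorem \ref{thm:main} fails with probability at least $1/5$ whenever
\[
\eta_0\le T\qquad\text{and}\qquad C(1+\eta_0)^2\le d\le(nT/\eta_0)^2.
\]
\end{proposition}

On this dataset, for $\eta_0\le1/9$ and fixed $\delta$, Theorem \ref{thm:main}(iii) matches the bound $(nT/\eta_0)^2$ up to a constant factor.

\section{Conclusions and limitations}

After one gradient step on the embeddings, gradient flow on the $\cls$ embedding converges in direction to the max-margin vector that selects exactly the important tokens, provided that the step is small or large. A small step couples the classes only weakly. A large step makes the loss too low for any sequence to be given up. For the steps in between, selection can fail.

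Several questions remain open. Our worst-case upper and lower bounds on the dimension differ in their dependence on $T$, and the lower bound covers only $\eta_0\le T$. Theorem \ref{thm:window} is a worst-case statement and does not say how often the failure occurs on natural data. With several important tokens per sequence, we do not identify the limiting direction. Finally, as in \cite{wu}, the context embeddings are frozen after the first step.

\begin{thebibliography}{99}
\bibitem{agarwal} A.~Agarwal, S.~Kakade, J.~Lee, G.~Mahajan. On the theory of policy gradient methods: Optimality, approximation, and distribution shift. \emph{JMLR}, 2021.
\bibitem{ba} J.~Ba, M.~Erdogdu, T.~Suzuki, Z.~Wang, D.~Wu, G.~Yang. High-dimensional asymptotics of feature learning: How one gradient step improves the representation. \emph{NeurIPS}, 2022.
\bibitem{im} S.~Im, C.~Oh, Z.~Fang, S.~Li. How do transformers learn to associate tokens: Gradient leading terms bring mechanistic interpretability. \emph{ICLR}, 2026. arXiv:2601.19208.
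\bibitem{lu} H.~Lu, Y.~Mao, A.~Nayak. On the dynamics of training attention models. \emph{ICLR}, 2021.
\bibitem{soudry} D.~Soudry, E.~Hoffer, M.~S.~Nacson, S.~Gunasekar, N.~Srebro. The implicit bias of gradient descent on separable data. \emph{JMLR}, 2018.
\bibitem{svm} D.~A.~Tarzanagh, Y.~Li, C.~Thrampoulidis, S.~Oymak. Transformers as support vector machines. arXiv:2308.16898, 2023.
\bibitem{ataee} D.~A.~Tarzanagh, Y.~Li, X.~Zhang, S.~Oymak. Max-margin token selection in attention mechanism. \emph{NeurIPS}, 2023. arXiv:2306.13596.
\bibitem{varre} A.~Varre, M.~Rofin, N.~Flammarion. Gradient flow polarizes softmax outputs towards low-entropy solutions. arXiv:2603.06248, 2026.
\bibitem{vasudeva} B.~Vasudeva, P.~Deora, C.~Thrampoulidis. Implicit bias and fast convergence rates for self-attention. arXiv:2402.05738, 2024.
\bibitem{vaswani} A.~Vaswani et al. Attention is all you need. \emph{NeurIPS}, 2017.
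\bibitem{wu} D.~Wu, A.~Shevchenko, S.~Oymak, M.~Mondelli. Attention with trained embeddings provably selects important tokens. \emph{NeurIPS}, 2025. Statement numbers refer to arXiv:2505.17282.
\bibitem{yao} J.~Yao, L.~Hang, Z.-Q.~J.~Xu. Context staircase: Signature-aligned dynamics of token embeddings under small initialization. arXiv:2608.30315, 2026.
\end{thebibliography}

\newpage
\appendix

\paragraph{Additional notation.}
Let $a_s=p^\top E_s$ and $\beta_s=v^\top E_s$, and define
\[
q_{ks}=\frac{n_{ks}e^{a_s}}{\sum_rn_{kr}e^{a_r}},\qquad\gamma_{ks}=y_k\beta_s,\qquad f_k=\sum_sq_{ks}\gamma_{ks},\qquad g_k=\frac1{1+e^{f_k}}.
\]
Then $\cL=\frac1n\sum_k\ell(f_k)$. Its negative partial derivatives with respect to $a_s$ and $\beta_s$ are
\[
A_s=\frac1n\sum_kg_kq_{ks}(\gamma_{ks}-f_k),\qquad B_s=\frac1n\sum_kg_ky_kq_{ks}.
\]
Hence $-\nabla_{E_s}\cL=A_sp+B_sv$, $-\nabla_p\cL=\sum_sA_sE_s$, and $\sum_sA_s=0$. The gradient and Hessian in $p$ are bounded, so \eqref{eq:flow} has a unique global solution. With $w(t)=\int_0^tA$, this solution satisfies
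\begin{equation}\label{eq:logits}
a(t)=a(0)+\mE\mE^\top w(t),\qquad\sum_sw_s(t)=0.
\end{equation}

Let $\cJ=\cS\setminus\cS_c$. Under Assumption \ref{asm:dom}, write $q_k=q_{kc_k}$ and $\gamma_k=\gamma_{kc_k}$. A \emph{pair} is an index $e=(k,j)$ with $j\in X_k$ and $j\ne c_k$. Put
\[
z_e=E_{c_k}-E_j,\qquad\Gamma=\min_{(k,j)}(\gamma_k-\gamma_{kj}),\qquad\Gamma_+=2\max_s|\beta_s|.
\]
Since $\sum_sq_{ks}(\gamma_{ks}-f_k)=0$, the flow can be written as
\begin{equation}\label{eq:pairs}
\dot p=\sum_eF_ez_e,\qquad F_{kj}=\frac{g_kq_{kj}(f_k-\gamma_{kj})}n=\lambda_{kj}e^{-p^\top z_{kj}},\qquad\lambda_{kj}=\frac{n_{kj}g_kq_k(f_k-\gamma_{kj})}n.
\end{equation}

\paragraph{Properties of initialization.}
Let $\eps<1$. By the standard Gaussian and chi-square tail bounds, each entry of the Gram matrix of the vectors $(E^0_s)_{s\in\cS},p^0,v$ differs from that of the identity by more than $\eps$ with probability at most $2e^{-d\eps^2/8}=2(\delta/N)^5$. There are $(N+2)(N+3)/2\le N^5/2$ distinct entries. So, with probability at least $1-\delta$,
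\begin{equation}\label{eq:init}
\text{the Gram matrix of $(E_s^0)_{s\in\cS},\,p^0,\,v$ is entrywise within $\eps$ of the identity.}
\end{equation}
Every statement made with probability $1-\delta$ is proved on this event.

\section{Technical lemmas}

\begin{lemma}[Flows with exponential weights]\label{lem:exp}
Let $(z_e)_{e\in\cE}$ be finitely many vectors for which the constraints $p^\top z_e\ge1$ are feasible, and let $\hat p$ be the feasible point of least norm. Suppose that
\[
\dot p=\sum_e\lambda_e(t)e^{-p^\top z_e}z_e+h(t).
\]
\begin{enumerate}
\item If $0<\lambda_-\le\lambda_e\le\lambda_+$ on $[0,t]$, then, with $V=|\cE|\lambda_++\|\hat p\|^4/\lambda_-$,
\[
\|p(t)-\hat p\log(1+t)\|\le\|p(0)\|+2\int_0^t\|h\|+\sqrt{2V\log(1+t)}.
\]
\item If $h=0$ and $\lambda_e(t)=\lambda_e^\infty+O(1/t)$ with $\lambda_e^\infty>0$, then $p(t)=\hat p\log t+O(\log\log t)$.
\end{enumerate}
\end{lemma}

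\begin{proof}
Let $\cE_1=\{e:\hat p^\top z_e=1\}$. The KKT conditions give $\hat p=\sum_e\mu_ez_e$, where $\mu\ge0$ is supported on $\cE_1$. In particular, $\sum_e\mu_e=\|\hat p\|^2$.

\emph{Part 1.} Put $r=p-\hat p\log(1+t)$ and $\rho_e=r^\top z_e$. Then
\[
\frac12\frac{d}{dt}\|r\|^2=r^\top h+\frac1{1+t}\sum_e\Big(\lambda_e(1+t)^{1-\hat p^\top z_e}e^{-\rho_e}-\mu_e\Big)\rho_e .
\]
A summand with $\rho_e\ge0$ is at most $\lambda_+$. A summand with $\rho_e<0$ is positive only if $e\in\cE_1$ and $e^{|\rho_e|}<\mu_e/\lambda_-$, and it is then at most $\mu_e^2/\lambda_-$. The sum is therefore at most $V$. Integrating, $R=\max_{[0,t]}\|r\|$ satisfies
\[
R^2\le\|p(0)\|^2+2R\int_0^t\|h\|+2V\log(1+t),
\]
which gives the claim.

\emph{Part 2.} Choose $\mu$ with maximal support $\cE_0$, and let $\mathcal V$ be the span of $\{z_e:e\in\cE_0\}$. No nontrivial nonnegative combination of $\{z_e:e\in\cE_1\setminus\cE_0\}$ lies in $\mathcal V$. Otherwise, adding a small multiple of the resulting linear relation to $\mu$ would enlarge its support. By Gordan's alternative, there is $\tilde p\perp\mathcal V$ with $\tilde p^\top z_e\ge2$ for all $e\in\cE_1\setminus\cE_0$.

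The function $p\mapsto\sum_{e\in\cE_0}(\lambda^\infty_ee^{-p^\top z_e}+\mu_ep^\top z_e)$ is coercive on $\mathcal V$. At a minimizer $\bar p$, the numbers $\mu_e'=\lambda^\infty_ee^{-\bar p^\top z_e}$ satisfy $\sum_{e\in\cE_0}\mu'_ez_e=\hat p$. For large $t$, put
\[
r=p-\hat p\log t-\tilde p\log\log t-\bar p,\qquad\rho_e=r^\top z_e,\qquad\delta_e=\log(\lambda_e/\lambda_e^\infty)=O(1/t).
\]
Then
\[
\frac12\frac d{dt}\|r\|^2=\sum_{e\in\cE_0}\frac{\mu'_e}t(e^{\delta_e-\rho_e}-1)\rho_e+\sum_{e\notin\cE_0}\chi_e(t)e^{-\rho_e}\rho_e-\frac{\tilde p^\top r}{t\log t},
\]
where $0\le\chi_e(t)=O(1/(t\log^2t))$. The quantity $(e^{\delta_e-\rho_e}-1)\rho_e$ is positive only when $\rho_e$ lies between $0$ and $\delta_e$, and it is then $O(t^{-2})$. So the two sums are bounded above by an integrable function of $t$. The running maximum $R$ of $\|r\|$ thus satisfies $R^2\le O(1)+2R\|\tilde p\|\log\log t$, and $R=O(\log\log t)$.
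\end{proof}

For the next two lemmas, let Assumption \ref{asm:dom} hold and suppose that $\Gamma>0$. Define the excess loss and its critical level by
\[
G=\cL-\frac1n\sum_k\ell(\gamma_k),\qquad G_0=\frac{\Gamma}{2n(1+e^{\max_k\gamma_k})}.
\]
We have $\gamma_k-f_k\ge\Gamma(1-q_k)\ge0$. Convexity of $\ell$ gives $\frac{\gamma_k-f_k}{1+e^{\gamma_k}}\le\ell(f_k)-\ell(\gamma_k)\le g_k(\gamma_k-f_k)$. Therefore
\begin{gather}
\Gamma(1-q_k)\le\gamma_k-f_k\le n(1+e^{\gamma_k})G,\label{eq:G1}\\
\sum_eF_e=\sum_{c\in\cS_c}A_c=\frac1n\sum_kg_kq_k(\gamma_k-f_k)\ge G\min_kq_k.\label{eq:G2}
\end{gather}
Moreover, $A_c\ge0$ for $c\in\cS_c$. So each $w_c$, and also $M(t)=\max_{c\in\cS_c}w_c(t)$, is nonnegative and nondecreasing.

\begin{lemma}[Convergence lemma]\label{lem:floor}
Let \eqref{eq:svm} be feasible. Suppose that $q_k\ge\underline q>0$ and $f_k\ge\gamma_{kj}$ for all pairs $(k,j)$ and all $t\ge t_0$. Then, for $t>t_0$,
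\[
1-q_k(t)\le\frac{n(1+e^{\gamma_k})\|\hat p\|^2}{\Gamma\,\underline q^2\,(t-t_0)},
\]
and $p_t=\hat p\log t+O(\log\log t)$. The hypothesis holds with $\underline q=1/2$ if $G(t_0)\le G_0$.
\end{lemma}

\begin{proof}
For $t\ge t_0$ all $F_e$ are nonnegative, so \eqref{eq:G2} gives $\hat p^\top\dot p\ge\sum_eF_e\ge\underline qG$. Hence $\dot G=-\|\dot p\|^2\le-\underline q^2G^2/\|\hat p\|^2$, and $G(t)\le\|\hat p\|^2/(\underline q^2(t-t_0))$. The first claim follows from \eqref{eq:G1}. It implies that each $\lambda_{kj}$ in \eqref{eq:pairs} converges to a positive limit at rate $O(1/t)$, so Lemma \ref{lem:exp} gives the expansion.

If $G(t_0)\le G_0$, then $G\le G_0$ for all $t\ge t_0$. By \eqref{eq:G1}, $\gamma_k-f_k\le\Gamma/2$ at these times, so $q_k\ge1/2$ and $f_k>\gamma_{kj}$.
\end{proof}

\begin{lemma}[Reaching the critical level]\label{lem:escape}
Let $\kappa\in[0,1/8]$ and $\omega\ge1$. Suppose that on $[0,\tau]$ we have $G\ge G_0$ and
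\begin{equation}\label{eq:lag}
a_{c_k}-a_j\ge w_{c_k}-\kappa M-\log\omega\qquad\text{for all pairs }(k,j).
\end{equation}
Put $H=m\Gamma_+T^2\omega^2/G_0$ and $M_*=\frac83\log(4H/3)$. Then $M(\tau)\le M_*$ and $\tau\le mT\omega M_*e^{M_*}/G_0$.
\end{lemma}

\begin{proof}
By \eqref{eq:lag}, $1-q_k\le T\omega e^{\kappa M-w_{c_k}}$. Since $\gamma_k-f_k\le\Gamma_+(1-q_k)$, we get $\dot w_c\le\Gamma_+T\omega e^{\kappa M-w_c}$ for $c\in\cS_c$. Thus $\dot M\le\Gamma_+T\omega e^{-(1-\kappa)M}$ almost everywhere, and
\[
e^{(1-\kappa)M(\tau)}\le1+\Gamma_+T\omega\tau .
\]
Inequality \eqref{eq:lag} also gives $q_k\ge e^{-\kappa M(\tau)}/(T\omega)$ on $[0,\tau]$. Integrating \eqref{eq:G2}, we obtain
\[
mM(\tau)\ge\sum_{c\in\cS_c}w_c(\tau)\ge\frac{\tau G_0}{T\omega}e^{-\kappa M(\tau)}.
\]
Eliminating $\tau$ yields $e^{3M(\tau)/4}\le1+HM(\tau)$. Since $e^x-1\ge xe^{x/2}$ for $x\ge0$, and $H\ge1$, it follows that $M(\tau)\le M_*$. The last display then bounds $\tau$.
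\end{proof}

\section{Properties after the first gradient step}\label{apx:step}

\begin{proof}[Proof of Lemma \ref{lem:step}]
At initialization, \eqref{eq:init} gives $|a_s|,|\beta_s|,|f_k|\le\eps$. Each position has softmax weight in $[e^{-2\eps}/T,e^{2\eps}/T]$, and $|g_k-1/2|\le\eps/4$. Hence $|g_kq_{ks}-n_{ks}/(2T)|\le2\eps n_{ks}/T$, which implies
\[
|B_s-\alpha_s/2|\le2\eps\nu_s,\qquad|A_s|\le2\eps\nu_s .
\]
Since $\err_s=\eta_0((B_s-\alpha_s/2)v+A_sp^0)$, this proves \eqref{eq:err}. The bound on $v^\top E_s$ follows.

Next, $p^1-p^0=\eta_0\sum_sA_sE^0_s$ and $\sum_s\nu_s=1$. Therefore $\|p^1-p^0\|\le3\eta_0\eps$ and $|v^\top p^1|\le\eps+2\eta_0\eps^2\le2\eps$. Using $|\bar\beta_s|\le\eta_0/2$, the three terms of \eqref{eq:err} give
\[
|(p^1)^\top E_s|\le(\eps+4\eta_0\eps)+\eta_0\eps+6\eta_0\eps\le\eps_1.
\]

For statement 2, the vectors $E_s^0+\bar\beta_sv$ have norm at most $1.13$, and their Gram matrix is entrywise within $2\eps$ of $I+\bar\beta\bar\beta^\top$. Adding the vectors $\err_s$ changes each entry by at most $11.3\eta_0\eps+25\eta_0^2\eps^2\le12\eta_0\eps$.

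For statement 3, let $Q$ be the orthogonal projection onto the span of $v$ and $p^0$. Put $\tilde E_s=(I-Q)E_s=(I-Q)E_s^0$. Since $\|QE^0_s\|^2\le2\eps^2/(1-2\eps)\le\eps$, the Gram matrix of the $\tilde E_s$ is entrywise within $2\eps$ of the identity. Its $\cC\times\cC$ block $\tilde{\bm G}$ thus satisfies $\|\tilde{\bm G}-I\|_{\infty\to\infty}\le1/4$, so $\vartheta=\tilde{\bm G}^{-1}\bm1$ has $\|\vartheta\|_\infty\le4/3$. Take $p_\cC=\sum_{s\in\cC}\vartheta_s\tilde E_s$. Then $p_\cC^\top E_s=1$ on $\cC$, and $|p_\cC^\top E_s|\le\frac83|\cC|\eps\le\frac13$ off $\cC$. Finally, $\|p_\cC\|^2=\sum_s\vartheta_s\le4|\cC|/3$.
\end{proof}

\section{Proofs for Section \ref{sec:main}}

\subsection{Proof of Theorem \ref{thm:main}}\label{apx:main}

The condition on $d$ says that $\eps\le1/(5000D)$. Under Assumption \ref{asm:one}, $\sum_{c\in\cS_c}|\alpha_c|=1/T$, so $m\le1/(T\alpha_*)$. In all three cases we then have $m\le D$ and $1+\eta_0\le2D$. Hence Lemma \ref{lem:step} applies, with $\eps_1\le1/200$. The vector $\frac32p_{\cS_c}$ is feasible for \eqref{eq:svm}, so $\|\hat p\|^2\le3m$. Put $b=\eta_0\alpha_*/2$, and note that $\Gamma\ge b-2\eps_1$. In each case it remains to check that $\Gamma>0$ and that the hypothesis of Lemma \ref{lem:floor} holds.

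\paragraph{Case (i).}
Summing $\alpha_j=0$ over $j\in\cJ$ gives $\sum_ky_k=0$. So $nT\ge4$, and the positive entries of $\bar\beta$ sum to $\theta:=\eta_0/(4T)\le1/4$, while the negative entries sum to $-\theta$. Also $2\theta/n\le b\le\theta$. Let $\underline q=1/(2T\Lambda)$. The two terms of $D$ give, respectively,
\[
\eps_1\le\underline q\,b/2,\qquad m\eps_1\log(nT)\le1/200.
\]
It follows that $\Gamma\ge b/2$, $\Gamma_+\le9\theta/4$, $\gamma_k\le1$ and $G_0\ge\theta/(8n^2)$. Moreover,
\begin{equation}\label{eq:sign}
q_k\ge\underline q\quad\Longrightarrow\quad f_k\ge\underline q\,b-\eps_1\ge\eps_1\ge\gamma_{kj}\quad\text{for all }j\in\cJ.
\end{equation}

Initially $q_k\ge e^{-2\eps_1}/T>\underline q$. Consider any interval $[0,\tau]$ on which $G\ge G_0$ and $\min_kq_k\ge\underline q$. By \eqref{eq:sign}, $w_j\le0$ on this interval for all $j\in\cJ$. Since $\sum_sw_s=0$, we get $\|w\|_1\le2mM$. We also have $|\bar\beta^\top w|\le\theta M$. By \eqref{eq:logits} and Lemma \ref{lem:step}, inequality \eqref{eq:lag} holds with
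\[
\kappa=\theta^2+4m\eps_1\le1/8,\qquad\omega=e^{2\eps_1}.
\]
In Lemma \ref{lem:escape} we then have $4H/3\le25n^3T^2\le(nT)^5$, so $M\le14\log(nT)$ on $[0,\tau]$. Consequently $\kappa M+\log\omega\le\log\Lambda+0.3$, and \eqref{eq:lag} gives
\[
q_k\ge\frac{e^{-0.3}}{T\Lambda}>\underline q\qquad\text{on }[0,\tau].
\]
So no $q_k$ can fall to $\underline q$ while $G\ge G_0$. Once $G\le G_0$, we have $q_k\ge1/2$. Thus $q_k\ge\underline q$ at all times. By \eqref{eq:sign}, Lemma \ref{lem:floor} applies with $t_0=0$. Substituting $1+e^{\gamma_k}\le4$, $\|\hat p\|^2\le3m$ and $\Gamma\ge\eta_0\alpha_*/4$ gives the explicit bound in the theorem.

\paragraph{Case (ii).}
Here $b\ge T\log(5n)$ and $\eps_1\log(5n)\le1/200$, so $\Gamma>0$. At time $0$,
\[
f_k\ge e^{-2\eps_1}b/T-\eps_1\ge\log(4n)\qquad\text{for every }k.
\]
Hence $\cL\le1/(4n)$ at time $0$, and therefore at all times. This gives $\ell(f_k)\le1/4<\ell(1)$, so
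\begin{equation}\label{eq:f1}
f_k(t)\ge1\qquad\text{for all $k$ and all }t\ge0.
\end{equation}
Since $|\gamma_{kj}|\le\eps_1$ for $j\in\cJ$, we conclude that $f_k>\gamma_{kj}$ and $q_k\ge1/(2\gamma_k)$. Lemma \ref{lem:floor} applies with $t_0=0$.

\paragraph{Case (iii).}
Let the starting point be arbitrary. We have $\eps_1\le1/(200D)$, so $\Gamma>0$. By Lemma \ref{lem:step}, the entries of $\mE\mE^\top-I$ have modulus at most
\[
\xi:=\|\bar\beta\|_\infty^2+\eps_1\le\frac1{96Nm}.
\]
The coordinates $w_j$ with $j\in\cJ$ need not decrease now, so we first bound their positive parts. Fix $t$, and define
\[
Z=\max_{[0,t]}\|w\|_1,\qquad C_1=2\|a(0)\|_\infty+\log(T\Gamma_+/\Gamma),\qquad R=2\xi Z+C_1.
\]
By \eqref{eq:logits}, $|a_s-w_s|\le\xi Z+\|a(0)\|_\infty\le R/2$ on $[0,t]$. At any time in $[0,t]$, let $U=\{j\in\cJ:w_j>-R\}$. For $i\in\cJ\setminus U$ and $c\in\cS_c$, we have $a_i-a_c\le-\log(T\Gamma_+/\Gamma)$, because $w_c\ge0$. Thus $\sum_{i\in\cJ\setminus U}q_{ki}\le q_k\Gamma/\Gamma_+$ for every $k$.

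Write $\gamma_{kj}-f_k=\sum_sq_{ks}(\gamma_{kj}-\gamma_{ks})$ in the definition of $A_j$, and sum over $j\in U$. The terms with $s\in U$ cancel by antisymmetry, which leaves
\[
\sum_{j\in U}A_j\le\frac1n\sum_kg_k\sum_{j\in U}q_{kj}\Big(-q_k\Gamma+\Gamma_+\sum_{i\in\cJ\setminus U}q_{ki}\Big)\le0.
\]
The left side is almost everywhere the derivative of $\sum_{j\in\cJ}(w_j+R)_+$. Hence $\sum_{j\in\cJ}(w_j)_+\le NR$ on $[0,t]$. Since $\sum_sw_s=0$, we get $Z\le2mM(t)+2NR$. As $4N\xi\le1/2$, this implies $Z\le4mM(t)+4NC_1$. For every pair $(k,j)$ we conclude that, at time $t$,
\[
a_{c_k}-a_j\ge w_{c_k}-(N+1)R\ge w_{c_k}-M/8-2NC_1.
\]
So \eqref{eq:lag} holds at all times, with $\kappa=1/8$ and $\omega=e^{2NC_1}$. By Lemma \ref{lem:escape}, $G$ falls below $G_0$ in finite time, and Lemma \ref{lem:floor} completes the proof.\qed

\subsection{Proof of Proposition \ref{prop:many}}\label{apx:many}

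We have $|\cS_c|\le1/\alpha_*\le D$, so all of Lemma \ref{lem:step} applies as before. The derivation of \eqref{eq:f1} is unchanged. It gives $-A_j\ge\frac1{2n}\sum_kg_kq_{kj}$ for $j\in\cJ$. Since $\sum_sA_s=0$,
\[
p_{\cS_c}^\top\dot p=\sum_{j\in\cJ}(-A_j)\big(1-p_{\cS_c}^\top E_j\big)\ge\frac1{3n}\sum_kg_k\sum_{j\in\cJ}q_{kj}.
\]
The function $t\mapsto\dot p_t$ is Lipschitz and square integrable, so it tends to $0$. The $g_k$ are bounded away from $0$, and the claim follows.\qed

\subsection{Proof of Theorem \ref{thm:window}}\label{apx:window}

\paragraph{Reduction to two cases.}
Repeating every sequence the same number of times changes neither $\cL$ nor $\alpha$. We may therefore replace $n$ by any power of two $n'\le n$. Put $b=\eta_0/(2n'T)$.

If $\eta_0\le nT/2$, take the smallest power of two $n'\ge2\eta_0/T$. Then $n'\ge2C$ and $1/8\le b\le1/4$. Otherwise, take the largest power of two $n'\le n$ for which $b\ge4T$. Then either $n'=n$, or $b<8T$ and $n'>n/(32T)$. Renaming $n'$ as $n$, we are left with the following two cases, in which we also fix parameters $r_1,r_2,x_0$.
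\begin{enumerate}[label=(\Alph*)]
\item $1/8\le b\le1/4$, and $n$ exceeds an absolute constant. Set $(r_1,r_2)=(2,1)$ and $x_0=1/100$.
\item $4T\le b\le\zeta T\log n$, and $n$ is large in terms of $T$ and $\zeta$. Set $(r_1,r_2)=(1,2)$, and fix $x_0\in(0,1/100]$ with $\zeta e^{2x_0}<1$.
\end{enumerate}
All estimates below hold for $n$ large in the respective sense. In case (A) they are uniform in $T$.

\paragraph{The dataset.}
Let $K=2\lceil\log^2n\rceil$ and $L=n/2-K$, which is even. Write $[c,o]$ for the sequence consisting of $c$ followed by $T-1$ copies of $o$. There are four types of sequences, and different types use different important tokens.
\begin{enumerate}
\item $L$ positive sequences $[c,o]$, using $L/r_1$ tokens $c$, each $r_1$ times.
\item $L$ negative sequences $[c,o]$ with the same $o$, using $L/r_2$ tokens $c$, each $r_2$ times.
\item $K$ positive sequences $[c'_l,o_l]$, $l=1,\dots,K$, where the tokens $c'_l,o_l$ are new and distinct.
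\item $K$ negative sequences $[c_\star,o_l]$, $l=1,\dots,K$.
\end{enumerate}
Assumption \ref{asm:one} holds, and $c_\star$ has the largest $|\alpha_s|$. On the important tokens of the four types, $\bar\beta$ equals $r_1b$, $-r_2b$, $b$ and $-Kb$.

\paragraph{The limiting system.}
We first take $E_s=e_s+\bar\beta_sv$, with the $e_s$ and $v$ orthonormal, and start the flow at $0$. Define
\[
q(\Delta)=\frac{e^\Delta}{e^\Delta+T-1},\qquad\psi=q(1-q),\qquad\phi_\gamma=\frac{\gamma\psi}{1+e^{\gamma q}}\quad(\gamma>0).
\]
The functions $\log q$ and $\log\psi$ are $1$-Lipschitz, and
\begin{equation}\label{eq:psi}
\begin{gathered}
\frac1{\psi(\Delta)}=\frac{e^\Delta}{T-1}+2+(T-1)e^{-\Delta},\qquad
\frac{e^{-|\Delta|}}{2T}\le\psi(\Delta)\le\min\Big\{\frac{2e^\Delta}T,\,Te^{-\Delta}\Big\},\\
\frac\gamma2e^{-\gamma q}\psi\le\phi_\gamma\le\frac\gamma2\psi.
\end{gathered}
\end{equation}
Each sequence gives a single pair, whose vector we call $z_k$. After rescaling time by $n$, the flow \eqref{eq:pairs} reads $\dot p=\sum_k\phi_{\gamma_k}(p^\top z_k)z_k$. By symmetry, all sequences of type $i$ have the same margin $\Delta_i=p^\top z_k$. Let $W_i$ be the sum of $\int_0^t\phi_{\gamma_k}$ over the sequences of type $i$. The $W_i$ increase from $0$ according to
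\[
\dot W_1=L\phi_{r_1b}(\Delta_1),\quad\dot W_2=L\phi_{r_2b}(\Delta_2),\quad\dot W_3=K\phi_b(\Delta_3),\quad\dot W_4=K\phi_{Kb}(\Delta_4).
\]
Put $u=W_1+W_2+r_2W_2/L$, $Y=W_3+KW_4$ and
\begin{equation}\label{eq:x}
x=b\,v^\top p=b^2(r_1W_1-r_2W_2+W_3-KW_4).
\end{equation}
Computing the inner products gives
\begin{align*}
\Delta_1&=W_1+W_2+r_1W_1/L+r_1x,&\Delta_2&=u-r_2x,\\
\Delta_3&=(2W_3+W_4)/K+x,&\Delta_4&=W_4+(W_3+W_4)/K-Kx.
\end{align*}
The trapping region is $\cT=\{x\ge x_0,\ W_3\le Kx,\ KW_4\le1\}$. In $\cT$ we have
\begin{equation}\label{eq:inT}
0\le\Delta_3\le3x+1,\qquad\Delta_4\le1-(K-1)x.
\end{equation}

\begin{lemma}\label{lem:trap}
The limiting system enters $\cT$ and stays there forever. The margins $\Delta_1,\Delta_2,\Delta_3$ are bounded below on $[0,\infty)$.
\end{lemma}

\begin{proof}
\emph{Step 1: three estimates.} First,
\begin{equation}\label{eq:E1}
0\le x\le x_0,\ \ Y\le K\quad\Longrightarrow\quad r_1\dot W_1\ge2r_2\dot W_2.
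\end{equation}
Indeed, $\Delta_1-\Delta_2=3x+(x/b^2-W_3+KW_4)/L$ has modulus at most $0.05$. In case (A), the ratio $r_1\dot W_1/(r_2\dot W_2)$ is then at least $4e^{-2b-0.05}>2$. In case (B), we have $\Delta_2\ge-0.02$, so
\[
2q(\Delta_2)-q(\Delta_1)\ge(2-e^{0.05})e^{-0.02}/T\ge0.9/T.
\]
The ratio is then at least $\frac18e^{-0.05+0.9b/T}>2$.

Second, if $x\ge0$ and $Y\le1/2$, then $\Delta_3,\Delta_4\le x+1$. By \eqref{eq:psi},
\begin{equation}\label{eq:E2}
x\ge0,\ \ Y\le1/2\quad\Longrightarrow\quad\dot Y\le6K^3b\,e^x/T.
\end{equation}

Third, \eqref{eq:psi} and \eqref{eq:inT} show that in $\cT$
\begin{equation}\label{eq:E3}
\dot W_3\ge\frac{Kb}{4T}e^{-b-3x-1},\qquad\frac{K\dot W_4}{\dot W_3}\le4K^2e^{b+2-(K-4)x}\le\frac{e^{-x}}{4K}\le\frac{e^{-W_3/K}}{4K}.
\end{equation}
Here we used that $Kx\ge2x_0\log^2n$, whereas $b+\log K=O(\log n)$.

These estimates control two faces of $\cT$. By \eqref{eq:E1} and \eqref{eq:E3}, $\dot x>0$ on the face $x=x_0$. By \eqref{eq:E3}, $KW_4$ grows by at most $1/4$ during any time interval spent in $\cT$.

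\emph{Step 2: entering $\cT$.} The flow starts in
\[
\cA=\{b^2u/5\le x\le x_0,\ \ Y\le u/100\}.
\]
In $\cA$ we have $u\le5x_0/b^2\le3.2$, $Y\le1/25$ and $0\le\Delta_1\le2u+r_1x\le7$. Hence
\[
\dot u\ge\dot W_1\ge\frac{Lb}{4T}\,e^{-7}e^{-r_1bq(\Delta_1)}.
\]
In case (A), $e^{r_1bq(\Delta_1)}\le e^{1/2}$. In case (B), $\Delta_1\le2x_0$, so $e^{r_1bq(\Delta_1)}\le n^{\zeta e^{2x_0}}$. In both cases this factor is $o(L/K^3)$, and \eqref{eq:E2} gives $\dot Y<\dot u/100$.

By \eqref{eq:E1}, $\dot u\le2r_1\dot W_1\le4(r_1\dot W_1-r_2\dot W_2)$. Therefore $\dot x\ge b^2(\dot u/4-\dot Y)>b^2\dot u/5$. So the flow can leave $\cA$ only through $x=x_0$. It reaches this face at a finite time $t_0$, since $\dot u$ is bounded away from $0$ in $\cA$. At time $t_0$ the flow is in $\cT$ and $Y\le1/25$. By Step 1, it can leave $\cT$ only through the face $W_3=Kx$.

\emph{Step 3: an intermediate time.} In case (B), put $t_1=t_0$. In case (A), let $t_1$ be the first time $t\ge t_0$ with $u\ge2\log T$. We claim that $t_1$ is finite and that $Y<1/2$ on $[t_0,t_1]$.

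Only case (A) needs proof. As long as $Y\le1/2$, we have $W_3<Kx_0$, so the flow stays in $\cT$. At such times $x\le u/8+1/32$ by \eqref{eq:x}, and $\dot u\ge\dot W_2\ge Lb\,\psi(u-x)/3$. By \eqref{eq:E2} and \eqref{eq:psi},
\[
\frac{dY}{du}\le\frac{18K^3}L\cdot\frac{e^x}{T\psi(u-x)}\le\frac{18K^3}L\Big(\frac{2e^u}{T^2}+\frac{3e^{u/8}}T+2e^{-3u/4}\Big).
\]
The integral of the bracket over $[0,2\log T]$ is at most $30$. Hence $Y\le1/25+540K^3/L<1/2$ up to time $t_1$. Since $\dot u$ is bounded away from $0$ until then, $t_1$ is finite.

\emph{Step 4: the last face.} Suppose that the flow is in $\cT$ at a time $t\ge t_1$, with $W_3=Kx$. Subtracting \eqref{eq:x} at time $t_1$ from \eqref{eq:x} at time $t$, and using $b^{-2}\le64$, gives
\[
r_2\big(W_2-W_2(t_1)\big)\ge Kx-2-64x.
\]
Since $u-u(t_1)\ge W_2-W_2(t_1)\ge0$ and $r_2\le2$, we get $\Delta_2\ge u(t_1)+(K/2-34)x-1$. By \eqref{eq:psi} and \eqref{eq:E3},
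\[
\frac{r_2\dot W_2}{\dot W_3}\le\frac{8L}K\,T^2e^{-u(t_1)}\,e^{b+2-(K/2-37)x}\le\frac14 .
\]
For the last inequality, note that $T^2e^{-u(t_1)}\le1$ in case (A), and that $T$ is fixed in case (B). Together with $K\dot W_4\le\dot W_3/4$, this gives $K\dot x\ge Kb^2\dot W_3/2>\dot W_3$. So the flow never leaves $\cT$.

\emph{Step 5: the margins.} We have $x\ge0$ at all times, so $\Delta_1,\Delta_3\ge0$. In case (B), the loss is at most $\ell(b/T)\le e^{-4}$ at all times, and $L/n\ge1/3$. Thus $\ell(2bq(\Delta_2))\le3e^{-4}<\ell(1)$, and $q(\Delta_2)\ge1/(2b)$.

In case (A), $\Delta_2(t_1)\ge\frac74\log T-\frac1{32}>\log(T-1)$. Whenever $\Delta_2=\log(T-1)$, we have $\psi(\Delta_2)=1/4$, and so
\[
\dot\Delta_2=\dot u-\dot x\ge\dot W_2-\dot W_3\ge Lb/12-Kb/8>0.
\]
Hence $\Delta_2\ge\log(T-1)$ after time $t_1$.
\end{proof}

Return to the original time scale. In \eqref{eq:pairs}, let $h$ be the sum of the terms of type 4, and let $\cE$ be the set of sequences of types 1--3. By Lemma \ref{lem:trap}, the limiting system satisfies
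\[
H^\circ:=\int_0^\infty\|h\|<\infty,\qquad q^\circ:=\inf_{t\ge0}\min_{k\in\cE}q_k>0.
\]
For $k\in\cE$ with irrelevant token $j$, the coefficient in \eqref{eq:pairs} is
\begin{equation}\label{eq:lam}
\lambda_k=\tfrac{T-1}n\,g_kq_k^2(\gamma_k-\gamma_{kj}).
\end{equation}
It lies between two positive constants. The embeddings are linearly independent, so $(z_k)_{k\in\cE}$ has a max-margin vector $p^\circ$. By Lemma \ref{lem:exp}, $p_t/\log t\to p^\circ$. Divide \eqref{eq:inT} by $\log t$ and let $t\to\infty$. Since $\lim\Delta_3/\log t\ge1$, we get $\lim x/\log t\ge1/3$, and hence
\begin{equation}\label{eq:neg}
(p^\circ)^\top z_k\le-(K-1)/3\le-4\qquad\text{for all $k$ of type 4}.
\end{equation}

\paragraph{Transfer to finite dimension.}
The dataset and $\eta_0$ are now fixed. By \eqref{eq:init} and Lemma \ref{lem:step},
\[
\big(\mE\mE^\top,\ \beta,\ a(0)\big)\longrightarrow\big(I+\bar\beta\bar\beta^\top,\ \bar\beta,\ 0\big)\qquad\text{in probability as }d\to\infty.
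\]
The component of $p_t$ orthogonal to the embeddings is constant and does not affect the logits, so we discard it. Identify the span of the embeddings isometrically with $\R^N$, so that $E_s$ becomes the $s$-th row of $(\mE\mE^\top)^{1/2}$. The flow is then an equation in $\R^N$ whose coefficients and starting point depend continuously on the triple above. It suffices to prove the conclusion for all triples in a neighborhood of the limiting one.

Let $p'$ be the max-margin vector of the perturbed family $(z_k)_{k\in\cE}$. It equals $z/\|z\|^2$, where $z$ is the point of least norm in the convex hull of the family, so it varies continuously. By \eqref{eq:neg}, in a small neighborhood we have $(p')^\top z_k\le-3$ for all $k$ of type 4.

Let $\tau$ be the first time at which $\min_{k\in\cE}q_k=q^\circ/2$ or $\int_0^t\|h\|=H^\circ+2$. By \eqref{eq:lam} and Lemma \ref{lem:exp},
\begin{equation}\label{eq:track}
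\|p_t-p'\log(1+t)\|\le C'\big(1+\sqrt{\log(1+t)}\big)\qquad\text{for }t\le\tau,
\end{equation}
with $C'$ uniform over the neighborhood. Hence there is a uniform time $t_2$ such that, for $t_2\le t\le\tau$, we have $q_k\ge3/4$ for $k\in\cE$ and $q_k\le(1+t)^{-2}$ for $k$ of type 4. As $\|h\|$ is at most a constant times the largest $q_k$ of type 4, we may enlarge $t_2$ so that also $\int_{t_2}^t\|h\|\le1/2$ at these times.

Now shrink the neighborhood. By continuous dependence on the interval $[0,t_2]$, we can ensure that $\tau>t_2$ and $\int_0^{t_2}\|h\|\le H^\circ+1$. Neither condition defining $\tau$ can then occur, so $\tau=\infty$. By \eqref{eq:track}, $p_t/\|p_t\|\to p'/\|p'\|$. This direction ranks $o_l$ strictly above $c_\star$ in every sequence of type 4, and the weight of $c_\star$ is $O(t^{-2})$.\qed

\subsection{Proof of Proposition \ref{prop:dim}}\label{apx:dim}

We use the notation $[c,o]$ of Appendix \ref{apx:window}. Take one positive sequence $[s_1,o]$ and one negative sequence $[s_2,o]$. Add $n/2-1$ positive copies of $[s_3,o]$ and $n/2-1$ negative copies of $[s_4,o]$. Apply Lemma \ref{lem:step} with $\delta=1/100$. By choosing $C$ large, we can make $\eps_1$ smaller than any given absolute constant. Since $\eta_0\le T$, we have $\|\bar\beta\|_\infty\le1/4$.

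Let $z_i=E_{s_i}-E_o$, and restrict $\bar\beta$ to $s_1,\dots,s_4$. The Gram matrix $\bm Z$ of $z_1,\dots,z_4$ is entrywise within $4\eps_1$ of $I+\bm1\bm1^\top+\bar\beta\bar\beta^\top$. The latter matrix is at least $I$, and it maps $\bm1$ to $5\cdot\bm1$, because $\bar\beta^\top\bm1=0$. So the $z_i$ are linearly independent, and $\mu=\bm Z^{-1}\bm1$ has positive entries. By the KKT conditions, $\hat p=\sum_i\mu_iz_i$.

Along the flow, $p_t=p^1+\sum_iw_{s_i}z_i$. Conclusion 1 of Theorem \ref{thm:main} would therefore force $w_{s_1},w_{s_2}\to+\infty$. But $\dot w_{s_1}$ has the sign of $\beta_{s_1}-\beta_o$, and $\dot w_{s_2}$ has the sign of $\beta_o-\beta_{s_2}$. So that conclusion requires $\beta_{s_1}>\beta_{s_2}$. By \eqref{eq:err} and the bound $d\le(nT/\eta_0)^2$,
\[
\beta_{s_1}-\beta_{s_2}\le v^\top(E^0_{s_1}-E^0_{s_2})+\frac{\eta_0}{nT}(1+10\eps)\le v^\top(E^0_{s_1}-E^0_{s_2})+\frac{1.1}{\sqrt d}.
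\]
The first term on the right has law $\mathcal N(0,2/d)$, so the right side is negative with probability greater than $0.21$. Subtracting $\delta$ completes the proof.\qed

\end{document}
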